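# Co-training with Finitely Many Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that predicts the labels of $T$ random examples makes on the order of $\log T$ mistakes even for thresholds on the real line. We show that a second, conditionally independent view stops this growth for all classes of finite VC-dimension. In the realizable case with i.i.d. examples and VC-dimensions $d_1\le d_2$, a purely supervised learner makes $O(d_1\log(2d_2/d_1))$ mistakes in expectation on the entire infinite sequence, and this order is optimal. The bound also covers classes, such as halfspaces, whose worst-case sample size under Co-training is known to remain $\Omega(1/\varepsilon)$. If both labels have positive probability, the expected number of mistakes stays finite even when only the first label is ever revealed. Finally, we measure the dependence between the views by a function $R$, subject to two monotonicity conditions. For VC-dimension $d$, balanced labels and known $R$, the optimal worst-case number of mistakes is $\Theta(d\cdot R^*(T/d))$, where $R^*$ counts the iterations of $R$ needed to reach a constant. All results are information-theoretic.

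*Keywords:* Co-training, mistake bounds, VC-dimension, semi-supervised learning

## 1. Introduction

In the Co-training model of Blum and Mitchell [3], every example has two views, and each view determines the label. If the views are independent given the label, then unlabeled data can replace almost all labels [1]. Darnstädt, Simon and Szörényi [7] asked what this assumption is worth to a learner that has no additional unlabeled data. They found that it reduces the sample size from about $1/\varepsilon$ to about $1/\sqrt\varepsilon$ when the classes have no large singleton or co-singleton subclasses. Most natural classes violate this condition. For intervals or halfspaces in both views, $\Omega(1/\varepsilon)$ examples are still necessary, so the assumption appears to be worth little.

In that lower bound, however, the hard distribution changes with $\varepsilon$. We ask what happens when a learner faces one unknown distribution for its whole life. It turns out that no distribution can be hard at all sample sizes. For every pair of classes of finite VC-dimension, the learning curve can be made summable, with a bound on the sum that does not depend on the distribution.

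### 1.1. Related work

**Mistake bounds.** For a class of VC-dimension $d$, the one-inclusion rule of Haussler, Littlestone and Warmuth [10] makes $O(d\log T)$ expected mistakes on $T$ i.i.d. examples. With one view, a bound independent of $T$ and of the distribution requires finite Littlestone dimension, as it does for adversarial sequences [11]. This excludes thresholds, intervals and halfspaces.

**Supervised Co-training.** The closest work is [7]; see also [6]. For classes whose singleton and co-singleton subclasses have bounded size, the error rate $\tilde O(1/n^2)$ obtained there already implies a finite number of mistakes. If both classes have arbitrarily large singleton subclasses, the worst-case error after $n$ examples is $\Omega(1/n)$ [7, Section 5]. Our results therefore cannot be obtained by summing worst-case bounds for individual sample sizes.

**Semi-supervised Co-training and weaker assumptions.** Balcan and Blum [1] reach any prescribed error $\varepsilon$ from one labeled example and sufficiently many unlabeled ones. We reuse their observation that two hypotheses which agree across the views are close to the target, to its complement, or to a constant. Balcan, Blum and Yang [2] relax independence to $\alpha$-expansion. An example in [7] shows that $\Omega(1/d)$-expansion need not help a supervised learner that is restricted to one-sided errors.

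**Abstention and confidence.** Our basic tool is a halving rule that abstains when its vote is close. For finite classes, such rules appear in the work of Sayedi, Zadimoghaddam and Blum [14]. Goel, Hanneke, Moran and Shetty [9] treat VC classes under a known distribution. They measure a version space by its behavior on random points and charge mistakes to a drop in this measure, an idea that we adopt. Yu and Blanchard [16] study their model under unknown distributions. Wu and Szpankowski [15] recently proved an $O(d\log T)$ bound for logarithmic loss under unknown i.i.d. features. Our Lemma 2 is a weighted, realizable version of such a bound, for which we claim no novelty. These papers concern a single view.

### 1.2. Main results

All results concern i.i.d. examples in the realizable case and count mistakes in expectation.

Our first result is that, under conditional independence, $O(d_1\log(2d_2/d_1))$ mistakes suffice for the whole infinite sequence (Theorem 4). The bound is optimal in terms of the VC-dimensions $d_1\le d_2$ (Theorem 5). It leads to a characterization: a pair of classes has a distribution-free mistake bound if and only if both have finite VC-dimension or one has finite Littlestone dimension (Corollary 1). Thus the step from unboundedly many mistakes to boundedly many is due to the assumption alone.

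Second, the learner can do without feedback. Suppose that both VC-dimensions are at most $d$ and that the rarer label has probability $p_{min}>0$. Under conditional independence, a learner that is told only the first label makes $O(d\log^2(1/p_{min}))$ mistakes in total (Theorem 6).

Third, we determine the value of a whole scale of weaker assumptions. Suppose that, given either label, all events $A$ in the first view and $B$ in the second satisfy
$$\mathbb P(A\times B)\le R(u)\,\mathbb P(A)\,\mathbb P(B)+1/u\qquad\text{for all }u\ge2,$$
where $R(2)=1$ and both $R(u)$ and $u/R(u)$ are nondecreasing. For balanced labels and known $R$, the optimal worst-case number of mistakes in $T>2d$ rounds is $\Theta(d\cdot R^*(T/d))$ (Theorems 7 and 8). Here $R^*(u)$ is the number of applications of $R$ that bring $u$ down to at most $2$. For large $T/d$ this gives:

| $R(u)$, capped at $u/2$ | satisfied by | order of the number of mistakes |
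|---|---|---|
| $1$ | conditionally independent views | $d$ |
| a constant $\Lambda\ge 1$ | density at most $\Lambda$ with respect to the product | $d\log(2\Lambda)$ |
| $\log_2u$ | | $d\log^*(T/d)$ |
| $u^\rho$, fixed $0<\rho<1$ | $\rho$-correlated Gaussian views | $d\log\log(T/d)$ |
| $u/2$ | every distribution | $d\log(T/d)$ |

The lower bound in each row refers to all distributions allowed by $R$, not just to the example in the middle column.

### 1.3. Organization of the paper

Section 2 fixes the model. Section 3 constructs abstaining predictors for one view. Sections 4.1 and 4.2 contain the upper and lower bounds under conditional independence, Section 4.3 treats learning from one label, and Section 4.4 treats dependent views. Section 5 lists open questions.

## 2. Definitions, Notations, and Facts

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. We make the usual measurability assumptions. For a class $V$ and a finite sequence $S$ of instances, $\Pi(V,S)$ denotes the number of label patterns that $V$ induces on $S$. We need three classical results.

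**Theorem 1 ([13]).** *If $\mathrm{VCdim}(\mathcal C)\le d$ and $S$ has length $m\ge d\geq 1$, then $\Pi(\mathcal C,S)\le(em/d)^d$.*

**Theorem 2 ([10]).** *A set $W\subseteq\{0,1\}^m$ of VC-dimension at most $d$ spans at most $d|W|$ edges of the Boolean cube. Moreover, every class of VC-dimension at most $d$ has a prediction rule, called the one-inclusion rule, that ignores the order of its training examples and has the following property. Among any $t$ examples labeled by a concept, at most $d$ are mispredicted when the rule is trained on the other $t-1$.*

In particular, this rule has expected error at most $d/(n+1)$ after $n$ i.i.d. examples.

**Theorem 3 (Vapnik and Chervonenkis; see [4, Section 5.1]).** *Let $\mathcal E$ be a family of events of VC-dimension at most $D$, and let $\hat{\mathbb P}$ be the empirical measure of $n\ge D$ independent draws from $\mathbb P$. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies*
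$$\mathbb P(E)\le2\hat{\mathbb P}(E)+\varepsilon\quad\text{and}\quad\hat{\mathbb P}(E)\le2\mathbb P(E)+\varepsilon,\qquad\text{where }\ \varepsilon=O\Big(\frac{D\ln(2n/D)+\ln(2/\delta)}n\Big).$$

### 2.1. Sequential prediction with two views

Let $\mathcal C_1,\mathcal C_2$ be concept classes over $X_1,X_2$. A *scenario* consists of targets $h_b^*\in\mathcal C_b$, $b=1,2$, and a distribution $\mathbb P$ on $X_1\times X_2$ under which $h_1^*(x_1)=h_2^*(x_2)$ almost surely. The common value is the label $y$. We put $p_{min}=\min\{\mathbb P(y=0),\mathbb P(y=1)\}$. The scenario is *conditionally independent* if $x_1$ and $x_2$ are independent given $y$.

In round $t=1,2,\dots$, an instance $x^t=(x_1^t,x_2^t)$ is drawn independently from $\mathbb P$. The learner sees it, predicts its label, and then receives the label $y^t$. The learner knows the classes but not the scenario. We write $M_T$ for the expected number of mistakes in the first $T$ rounds, and $M_\infty=\sup_TM_T$. Equivalently, $M_\infty$ is the sum over all $n$ of the expected error after $n$ examples.

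A *mistake tree* of depth $J$ is a complete binary tree with $J$ levels of inner nodes, each carrying an instance. A root-to-leaf path labels the instances that it visits by the directions that it takes. The *Littlestone dimension* of a class is the supremum of the depths of the mistake trees all of whose paths are realized by concepts.

### 2.2. Dependence profiles

A *profile* is a function $R:[2,\infty)\to[1,\infty)$ such that $R(2)=1$ and both $R(u)$ and $K(u):=u/R(u)$ are nondecreasing. It follows that $R$ is continuous and that $R(u)\le u/2$. Put $R^*(u)=0$ for $u\le2$, and $R^*(u)=1+R^*(R(u))$ otherwise.

The *scales* of $R$ are $N_0=2$ and $N_{i+1}=\sup\{u:R(u)\le N_i\}$. The sequence stops if it reaches $\infty$. Directly from the definitions,
$$N_{i+1}\ge2N_i,\qquad R(N_{i+1})=N_i\ \text{ if }N_{i+1}<\infty,\qquad R^*(u)\le k\iff u\le N_k.\tag{1}$$

A scenario is *$R$-bounded* if, for every label $y$ of positive probability, all events $A\subseteq X_1$ and $B\subseteq X_2$, and all $u\ge2$,
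$$\mathbb P(A\times B\mid y)\le R(u)\,\mathbb P(A\mid y)\,\mathbb P(B\mid y)+1/u.\tag{2}$$
This is a version, for product events only, of a bound on approximate max-information [8].

**Example 1.** Write $z=\mathbb P(A\mid y)\,\mathbb P(B\mid y)$. For $R\equiv1$, condition (2) is conditional independence. For $R(u)=u/2$ it always holds, since $\mathbb P(A\times B\mid y)\le\sqrt z\le uz/4+1/u$.

Suppose that, given the label, the views are functions of two $\rho$-correlated standard Gaussian vectors. Hypercontractivity [12] gives $\mathbb P(A\times B\mid y)\le z^{1/(1+\rho)}$, which is at most $\max\{u^\rho z,1/u\}$. So (2) holds with $R(u)=\min\{u^\rho,u/2\}$.

## 3. A Closer Look at a Single View

Let $\mathcal C$ have VC-dimension at most $d$, let $\emptyset\ne V\subseteq\mathcal C$, and put $V^{x,y}=\{h\in V:h(x)=y\}$. The *support* of label $y$ at $x$, relative to a sequence $S$, is
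$$q(y)=q(y\mid x;V,S):=\frac{\Pi(V^{x,y},S)}{\Pi(V,S)}.$$
If $Sx$ denotes $S$ followed by $x$, then $q(0)+q(1)=\Pi(V,Sx)/\Pi(V,S)\in[1,2]$.

In our applications, $V$ is a version space that does *not* use the labels of $S$. If it used them, only one pattern would remain, and both labels would have support $1$ throughout the disagreement region of $V$.

**Example 2.** Let $V$ consist of all singletons over an infinite domain, and let $S$ consist of $m$ distinct points. Every $x\notin S$ lies in the disagreement region. Nevertheless, $q(0)=1$ and $q(1)=1/(m+1)$.

**Lemma 1.**

(a) *Fix $V$. Suppose that $x$ and $m$ specified entries of $S$ are i.i.d. and independent of the other entries. Then $\mathbb E[q(0)+q(1)-1]\le2d/(m+1)$.*

(b) *If, in addition, every $h\in V$ satisfies $\Pr(h(x)\ne h^*(x))\le\varepsilon$, then $\mathbb E[q(1-h^*(x))]\le2d/(m+1)+\varepsilon$.*

(c) *Fix $S$ and $0<\eta<1$. Let $V_0\subseteq\mathcal C$, and suppose that all the classes $V_t=V_{t-1}^{x^t,y^t}$ are nonempty. Then $q(y^t\mid x^t;V_{t-1},S)\le\eta$ holds for at most $\ln\Pi(\mathcal C,S)/\ln(1/\eta)$ values of $t$.*

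PROOF. (a) Let $W$ be the set of patterns of $V$ on $Sx$, and let $e_j$ count the cube edges within $W$ in direction $j$. For the last direction we have $e_{last}=|W|-\Pi(V,S)$. Hence
$$q(0)+q(1)-1=e_{last}/\Pi(V,S)\le2e_{last}/|W|.$$
By Theorem 2, $\sum_je_j/|W|\le d$. By symmetry, the terms belonging to the $m+1$ i.i.d. positions have the same expectation.

(b) Given $S$, choose one concept of $V$ for each pattern. Then $1-q(h^*(x))$ is at most the fraction of the chosen concepts that err on $x$, so its expectation is at most $\varepsilon$. Add this to (a).

(c) The quantity $\Pi(V_t,S)$ never increases, is always at least $1$, and is multiplied by at most $\eta$ at each such $t$. □

The *expert* $(V,S,\eta)$ abstains on $x$ if both supports exceed $\eta$. Otherwise it votes for a label of largest support. It *errs* if it votes for the wrong label. In that case the true label has support at most $\eta$, so Lemma 1(c) bounds the number of errors. For $\eta=2/3$, abstention implies $q(0)+q(1)-1>1/3$. In the setting of Lemma 1(a), Markov's inequality then gives
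$$\Pr(\text{the expert }(V,S,2/3)\text{ abstains})\le6d/m.\tag{3}$$

The next lemma allows $S$ to grow. It is needed only in Section 4.4.

**Lemma 2 (cf. [15]).** *Fix a distribution and a target $h^*\in\mathcal C$. Let $V_n$ be the version space of the first $n$ examples of an i.i.d. sequence, and let $S_n$ consist of the first $n$ instances of an independent copy. For a fresh instance $x$, put $\ell_n=-\mathbb E\ln q(h^*(x)\mid x;V_n,S_n)$. Then, for all nonincreasing weights $w_n\ge0$ and all $n'$,*
$$\sum_{n=2d}^{n'}w_n\ell_n\le2d\,w_{2d}+\sum_{n=2d}^{n'}w_n\frac{2d}n.$$

PROOF. Put $\Phi_n=\mathbb E\ln\Pi(V_n,S_n)\ge0$. Replacing $V_n$ by $V_{n+1}$ decreases this quantity by $\ell_n$. Then replacing $S_n$ by $S_{n+1}$ increases it by at most $2d/n$, by Lemma 1(a) and $\ln z\le z-1$. So $\ell_n\le\Phi_n-\Phi_{n+1}+2d/n$. Summation by parts gives $\sum_nw_n(\Phi_n-\Phi_{n+1})\le w_{2d}\Phi_{2d}\le2d\,w_{2d}$. □

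## 4. Mistake Bounds for Co-training

All our learners combine abstaining predictors $E_1,\dots,E_r$, where $r\ge2$. Predictor $E_k$ looks at view 1 if $k$ is odd, and at view 2 if $k$ is even. The *cascade* follows the first predictor that votes, and uses a default prediction if all abstain. Its probability of a mistake is at most
$$\Pr(E_1\text{ errs})+\sum_{k=2}^r\Pr(E_k\text{ errs},\ E_{k-1}\text{ abstains})+\Pr(E_{r-1},E_r\text{ abstain, default wrong}).\tag{4}$$

The idea is as follows. An expert with about $d2^k$ points errs $O(dk)$ times in its life and abstains with probability $O(2^{-k})$. Its errors matter only when its predecessor abstains. Within one view, these two events may coincide. Across independent views their probabilities multiply, and $\sum_kdk2^{-k}=O(d)$.

### 4.1. A General Upper Bound

**Theorem 4.** *Let $\mathcal C_1,\mathcal C_2$ have VC-dimensions at most $d_1,d_2$, where $1\le d_1\le d_2<\infty$. There is a learner that satisfies*
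$$M_\infty=O\Big(d_1\log\frac{2d_2}{d_1}\Big)$$
*in every conditionally independent scenario.*

PROOF. Put $\kappa=\lceil d_2/d_1\rceil$ and $m_k=d_2\kappa^22^k$. Let $\nu_t$ be the smaller of the two label counts among the first $t$ examples. Let $\sigma_k$ be the first $t$ with $\nu_t=m_k$, or $\infty$ if there is none.

Expert $E_k$ is active in all rounds $t>\sigma_k$ and has $\eta=2/3$. Within its view, $S$ consists of the first $m_k$ positive and the first $m_k$ negative instances, and $V$ consists of the concepts consistent with the examples of rounds $\sigma_k+1,\dots,t-1$.

In round $t$, the learner is in one of three stages:

1. If $\nu_{t-1}<d_1$, it predicts a label that has been most frequent so far.
2. If $d_1\le\nu_{t-1}<m_2$, it applies the one-inclusion rule to view 1.
3. Otherwise it uses the cascade of the active experts, with a most frequent label as the default.

Call round $t$ a *minority round* if $y^t$ has occurred exactly $\nu_{t-1}$ times before. A most frequent label can be wrong only in a minority round. For each value of $\nu_{t-1}$, there are at most two minority rounds, one per label.

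*Stage 1* therefore costs at most $2d_1$ mistakes.

*Stage 2.* We may assume $p:=p_{min}>0$, since otherwise the learner never leaves Stage 1. If round $t$ belongs to Stage 2, then the event $F_t=\{d_1\le\nu_t\le m_2\}$ occurs. This event is invariant under permutations of the first $t$ examples. By Theorem 2, round $t$ thus contributes at most $(d_1/t)\Pr(F_t)$.

Markov's inequality gives $\Pr(F_t)\le tp/d_1$. The count $B$ of either label is binomial and satisfies $\mathbb E[1/(B+1)]\le1/(tp)$. Hence also $\Pr(F_t)\le2(m_2+1)/(tp)\le 4m_2/(tp)$. The stage costs at most
$$\sum_{t\ge1}\frac{d_1}t\min\Big\{\frac{tp}{d_1},\,1,\,\frac{4m_2}{tp}\Big\}\le d_1\Big(4+\ln\frac{4m_2}{d_1}\Big)=O(d_1\log2\kappa).$$

*Stage 3.* Condition on the entire label sequence. The times $\sigma_k$ and the minority rounds are now fixed, and all the variables $x_b^t$ are independent.

Consider $E_k$ in round $t$. Its class $V$ is independent of its sequence $S$ and of the current instance. The current instance and the $m_k$ entries of $S$ with label $y^t$ are i.i.d. By (3), $E_k$ abstains with probability at most $6d_2/m_k=6\kappa^{-2}2^{-k}$.

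By Lemma 1(c) and Theorem 1, an expert $E_k$ on view $b$ errs at most $B_k:=3d_b\ln(2em_k/d_b)$ times in total. Consecutive experts depend on different views, so their behaviors are independent. Summed over all rounds, the first two terms of (4) are therefore at most
$$B_1+\sum_{k\ge2}12\kappa^{-2}2^{-k}B_k=O(d_1\log2\kappa)+O\Big(\frac{d_2\log2\kappa}{\kappa^2}\Big)=O(d_1\log2\kappa).$$

The last term of (4) vanishes outside minority rounds. If $r$ experts are active and $\nu=\nu_{t-1}$, then $\nu<2m_r=4m_{r-1}$. So $E_{r-1}$ and $E_r$ both abstain with probability at most $288d_2^2/\nu^2$. The total contribution is at most $2\sum_{\nu\ge m_2}288d_2^2/\nu^2=O(d_2^2/m_2)=O(d_1)$. □

### 4.2. Lower Bounds

We combine the standard random-path argument for mistake trees (see, e.g., [5]) with the padding technique of [7] and an uninformative second view.

**Lemma 3.** *Suppose that there are $d$ mistake trees of depth $J=2T$ over $X_1$ such that every choice of one path per tree is realized by a concept of $\mathcal C_1$. Suppose also that $\mathcal C_2$ shatters $4T$ points. Then, for every learner, some conditionally independent scenario gives*
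$$M_T\ge\frac1{16}\sum_{t=1}^T\min\Big\{1,\frac d{2t}\Big\}.$$

PROOF. Choose the $d$ paths independently and uniformly. Group the shattered points into $2T$ pairs, and make exactly one point of each pair positive, using independent fair coins.

To generate an example, choose a tree, a level and a pair independently and uniformly. The chosen tree's path determines $x_1$ and $y$ at that level. Let $x_2$ be the point of the chosen pair whose label is $y$. Each resulting scenario is conditionally independent.

Call round $t$ *fresh* if its pair has not been used before and no earlier round used the same tree at the same or a deeper level. In a fresh round, $x_1^t$ and the earlier examples involve neither the path bit $y^t$ nor the coin of the current pair. The instance $x_2^t$ reveals only the exclusive-or of these two bits. So the learner is wrong with probability $1/2$.

Put $\gamma=\min\{1,d/(2t)\}$, and note that $\gamma J\ge1$. With probability at least $\gamma/2$, the current level is among the $\lfloor\gamma J\rfloor$ deepest. In that case, a given earlier round uses the same tree at least as deeply with probability at most $\gamma/d\le1/(2t)$. So none does, with probability at least $1/2$. Independently, the pair is new with probability at least $1/2$. Round $t$ is therefore fresh with probability at least $\gamma/8$. Averaging over the targets completes the proof. □

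**Theorem 5.** *For all integers $1\le d_1\le d_2$, there are classes of VC-dimensions $d_1,d_2$ such that every learner has $M_\infty=\Omega(d_1\log(2d_2/d_1))$ in some conditionally independent scenario.*

PROOF. Let a concept of $\mathcal C_1$ consist of one threshold on each of $d_1$ disjoint copies of the real line. Binary search gives the trees required in Lemma 3, for every depth. Let $\mathcal C_2$ be the power set of $d_2$ points.

If $d_2<4$, it suffices that the first label can be a fair coin. Otherwise take $T=\lfloor d_2/4\rfloor\ge d_2/8$. The sum in Lemma 3 is then at least
$$\sum_{t=1}^T\frac{d_1}{d_1+2t}\ge\frac{d_1}2\ln\Big(1+\frac{d_2}{12d_1}\Big).\qquad\square$$

**Corollary 1.** *The following are equivalent for a pair $\mathcal C_1,\mathcal C_2$.*

1. *For some learner, $M_\infty$ is bounded uniformly over all conditionally independent scenarios.*
2. *Both classes have finite VC-dimension, or at least one has finite Littlestone dimension.*

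PROOF. If statement 2 holds, use Theorem 4 or Littlestone's algorithm [11], whose number of mistakes is at most the Littlestone dimension. If it fails, one class has infinite VC-dimension and the other has infinite Littlestone dimension. Then Lemma 3 applies with $d=1$ for every $T$. □

### 4.3. Learning from a Single Label

In this section the learner is told $y^1$ and no other label. It still sees every instance and must predict in every round.

**Theorem 6.** *Let $\mathcal C_1,\mathcal C_2$ have VC-dimension at most $d$, where $d\ge1$. There is a learner that uses only the first label and satisfies*
$$M_\infty=O\big(d\log^2(1/p_{min})\big)$$
*in every conditionally independent scenario with $p_{min}>0$. The learner need not know $p_{min}$.*

The proof applies Section 3 to the question of whether the two components of a pair have different labels. Every unlabeled instance is a correctly labeled example for this question, with the answer "no".

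PROOF. Put $p=p_{min}$. For $h=(h_1,h_2)\in\mathcal C_1\times\mathcal C_2$, let $g_h(x_1,x_2)=h_1(x_1)\oplus h_2(x_2)$. Let $\mathcal G$ be the class of these functions, and let $g^*$ be the one given by the targets. Theorem 1 gives $\Pi(\mathcal G,S)\le(e|S|/d)^{2d}$ for $|S|\ge d$, so $\mathrm{VCdim}(\mathcal G)\le10d$. Let $\mathbb Q$ be the product of the two marginals of $\mathbb P$. Two instances yield a draw from $\mathbb Q$ if we take one view from each.

*The learner.* Use the instances $x^2,x^3,\dots$ in groups of seven to extend five independent sequences by one entry each. The sequences $L,Z_1,Z_2$ have law $\mathbb P$, and $U_1,U_2$ have law $\mathbb Q$. From their first $n$ entries we define a classifier $f_n$. While $n$ groups are complete, the learner predicts
$$y^1\oplus f_n(x^1)\oplus f_n(x^t).$$
This prediction does not change if $f_n$ is complemented. Let $\xi_n$ be the expectation of the smaller of the errors of $f_n$ and $1-f_n$. Since $x^1$ and $x^t$ are independent of $f_n$, we have $M_\infty\le1+14\sum_{n\ge0}\xi_n$.

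For $n<10d$, let $f_n\equiv0$. Otherwise put $\tau=n/d$ and $\varepsilon=C\ln(\tau)/\tau$. Choose the constant $C$ so that, with probability at least $1-\tau^{-2}$, the inequalities of Theorem 3 hold on the first $n$ entries of $L$ for $\mathcal G$, for $\mathcal C_1$, and for the complements of the concepts of $\mathcal C_1$. Call this the *good event*.

A pair $h$ is *compatible* if $g_h$ vanishes on these $n$ entries. Put $\mathrm{bal}(h)=\min_{c\in\{0,1\}}\mathbb P(h_1(x_1)=c)$, and let $\widehat{\mathrm{bal}}(h)$ be its empirical version on the same entries. Let $\hat h$ be a compatible pair that maximizes $\widehat{\mathrm{bal}}$, and put
$$\hat V=\{g_h:h\text{ compatible},\ \widehat{\mathrm{bal}}(h)>5\varepsilon\}.$$
For view $b$, the *$c$-partner* is the first entry $z$ with $\hat h_b(z_b)=c$ among the first $n$ entries of $Z_b$, if there is one.

Let $r=\lfloor\log_2\tau\rfloor$. For $1\le k\le r$, the predictor $E_k$ on view $b$ works as follows. Let $S_k$ be the first $d2^k$ entries of $U_b$, and let $\eta_k=2^{-k/8}$. Given $x_b$, put $c=\hat h_b(x_b)$. Form a pair $w$ from $x_b$ and the other view of the $(1-c)$-partner. Vote for $c$ if this partner exists, $\hat V\ne\emptyset$, and $q(0\mid w;\hat V,S_k)\le\eta_k$. Otherwise abstain.

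The classifier $f_n$ is the cascade of $E_1,\dots,E_r$ with default $\hat h_1(x_1)$.

*Compatible pairs.* This step follows [1]. Assume the good event, and let $h$ be compatible, so that $\mathbb P(g_h=1)\le\varepsilon$. For a label $y$, put $s_b=\mathbb P(h_b(x_b)=1\mid y)$. If $s_1+s_2\le1$, define $\varphi(y)=0$ and note that
$$\mathbb P(g_h=1\mid y)=s_1+s_2-2s_1s_2\ge(s_1+s_2)/2.$$
Otherwise define $\varphi(y)=1$ and argue with $1-s_b$. Averaging over $y$ gives
$$\mathbb P(h_1(x_1)\ne\varphi(y))+\mathbb P(h_2(x_2)\ne\varphi(y))\le2\varepsilon.\tag{5}$$
There are two possibilities:

- If $\varphi$ is constant, then $\mathrm{bal}(h)\le2\varepsilon$ and $\widehat{\mathrm{bal}}(h)\le5\varepsilon$.
- If $\varphi$ is a bijection, then $\mathrm{bal}(h)\ge p-2\varepsilon$ and $\widehat{\mathrm{bal}}(h)\ge(p-3\varepsilon)/2$.

Suppose that $\hat h$ is of the first kind. By maximality, the target pair also has empirical balance at most $5\varepsilon$, so $p\le11\varepsilon$. Changing $\varphi$ on the rarer label makes it a bijection and adds at most $2p$ to (5). In either case, therefore, $\hat h$ satisfies (5) for some bijection, with $24\varepsilon$ on the right.

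Complementing both components of $\hat h$ merely complements $f_n$, so in the analysis we take this bijection to be the identity. Since $f_n(x)\in\{\hat h_1(x_1),\hat h_2(x_2)\}$, we obtain $\xi_n\le24\varepsilon+\tau^{-2}$.

Let $n_0=\lceil C_0d/p^4\rceil\ge10d$, with the constant $C_0$ so large that $\varepsilon\le p/48$ for all $n\ge n_0$. Then $\sum_{n<n_0}\xi_n=O(d\log^2(1/p))$.

*An ideal version space.* For every $n$, define
$$V_n=\{g_h:g_h\text{ vanishes on the first }n\text{ entries of }L,\ \mathrm{bal}(h)>p/2\}.$$
These classes contain $g^*$, and $V_{n+1}=V_n^{w,0}$, where $w$ is the next entry of $L$. Let $\zeta_{k,n}$ be the conditional probability, given the first $n$ entries of $L$, that $q(0\mid w;V_n,S_k)\le\eta_k$ for this next entry. By Lemma 1(c),
$$\sum_n\mathbb E[\zeta_{k,n}]\le\frac{2d\ln(e2^k)}{\ln(1/\eta_k)}\le40d.\tag{6}$$

Now let $n\ge n_0$, and condition on $n$ entries of $L$ for which the good event holds. The two possibilities above show that $\hat V$ and $V_n$ both consist of the functions $g_h$ of the compatible pairs of the second kind. So $\hat V=V_n$, and (5) gives $\mathbb Q(g\ne g^*)\le2\varepsilon$ for all $g\in V_n$.

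*Partners.* We have $\mathbb P(\hat h_b(x_b)=c)\ge p-24\varepsilon\ge p/2$. So the $c$-partner is missing with probability at most $(1-p/2)^n\le 2/(np)=O(\varepsilon/p)$. It exists and has label $1-c$ with probability at most $48\varepsilon/p$. The selection uses only view $b$. Hence, given that the partner exists and has label $c$, its other view has the class-conditional law for label $c$.

*Errors.* If $E_k$ errs on an example with label $y$, then $\hat h_b(x_b)\ne y$ and the $y$-partner is used. The probability that $\hat h_b(x_b)\ne y$ and this partner has the wrong label is $O(\varepsilon^2/p)$. Given $y$ and given that the $y$-partner has label $y$, the pair formed from $x_b$ and this partner has law $\mathbb P(\cdot\mid y)$. Therefore
$$\Pr(E_k\text{ errs})\le\zeta_{k,n}+O(\varepsilon^2/p).$$

*Abstentions.* Fix the label $y$. Except with probability $O(\varepsilon/p)$, we have $\hat h_b(x_b)=y$, and the $(1-y)$-partner exists and has label $1-y$. Given this last event alone, the pair formed from $x_b$ and this partner has law $\mathbb Q$ conditioned on the labels of its two components. The conditioning event has probability $p(1-p)\ge p/2$, and $g^*=1$ on it. Lemma 1(b) and Markov's inequality give
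$$\Pr(E_k\text{ abstains}\mid y)\le O(\varepsilon/p)+\frac2p\cdot\frac{20\cdot2^{-k}+2\varepsilon}{\eta_k}.$$
Since $\varepsilon=O(\tau^{-7/8})=O(2^{-7k/8})$, this probability is at most $a_k:=\min\{1,C_12^{-3k/4}/p\}$ for a constant $C_1$. Put $a_0=1$.

*Summation.* Given the entries of $L$ and the label, the predictors on view $b$ depend only on $(x_b,U_b,Z_b)$. So consecutive predictors are independent, and (4) yields
$$\xi_n\le\tau^{-2}+\sum_{k=1}^ra_{k-1}\big(\mathbb E[\zeta_{k,n}]+O(\varepsilon^2/p)\big)+O(\tau^{-3/2}/p^2).$$
We have $\sum_ka_k=O(\log(1/p))$. The sums of $\tau^{-2}$, of $\varepsilon^2/p$ and of $\tau^{-3/2}/p^2$ over $n\ge n_0$ are all $O(d)$. Together with (6), this gives $\sum_{n\ge n_0}\xi_n=O(d\log(1/p))$. □

### 4.4. Co-training with Dependent Views

We return to the model in which all labels are revealed.

#### 4.4.1. The upper bound

**Theorem 7.** *Let $\mathcal C_1,\mathcal C_2$ have VC-dimension at most $d$, where $d\ge1$. Let $R$ be a profile, and let $0<p\le1/2$. There is a learner, depending on $R$ and $p$, that satisfies*
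$$M_T=O\big(d\cdot R^*(T/d)\cdot\log(1/p)\big)$$
*for all $T>2d$ in every $R$-bounded scenario with $p_{min}\ge p$.*

PROOF. Put $\bar R(u)=\min\{R(u)/p,u/2\}$, which is a profile. Averaging (2) over the label, and using the bound $uz/4+1/u$ from Example 1, gives
$$\mathbb P(A\times B)\le\bar R(u)\,\mathbb P(A)\,\mathbb P(B)+1/u.$$
At most $1+\lceil\log_2(1/p)\rceil$ applications of $\bar R$ bring $u$ down to at most $\max\{2,R(u)\}$. Hence $\bar R^*=O(R^*\log(1/p))$. From now on we write $R$ for $\bar R$, use its scales $N_i$, and prove that $M_T=O(dk)$, where $k=R^*(T/d)$.

Distribute the examples cyclically over four sequences $L_1,L_2,U_1,U_2$, keeping only view $b$ in $L_b$ and $U_b$. Let $V_{b,n}$ be the version space of the first $n$ examples of $L_b$. We define a classifier $f_n$ from the first $n$ entries of each sequence and use it for four rounds. If $\xi_n$ is its expected error, then $M_T\le4\sum_{n<T}\xi_n$.

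Let the event $\mathcal A$ be determined by $(x_1,L_1,U_1)$, and $\mathcal B$ by $(x_2,L_2,U_2)$. Conditioning on the four sequences and using their independence gives
$$\Pr(\mathcal A\cap\mathcal B)\le R(u)\Pr(\mathcal A)\Pr(\mathcal B)+1/u.\tag{7}$$

For $n<2d$, let $f_n$ be arbitrary. For $2d\le n<T$, the number $\tau=n/d$ lies in a *phase* $[N_i,N_{i+1})$ with $i<k$. Call $\tau$ *early* if $\tau<N_i^4$, and *late* otherwise. In both cases $f_n$ is a cascade whose default is the one-inclusion rule trained on $L_1$.

*Late values.* Fix a phase, and put $N=N_i$ and $\beta_j=N^44^{j-2}$. Let $r\ge2$ be maximal with $\beta_r\le\tau$. For $1\le j\le r$, expert $E_j$ on view $b$ uses $V_{b,n}$ and the first $\lceil d\beta_j\rceil$ entries of $U_b$. Its threshold is $\beta_1^{-1/4}$ if $j=1$, and $2/3$ otherwise.

Let $e_{j,n}$ be the probability that $E_j$ errs. View $b$ of the test example has the same law as the next entry of $L_b$. So Lemma 1(c) gives
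$$\sum_ne_{1,n}=O(d),\qquad\sum_ne_{j,n}=O(d\ln\beta_j)\quad(j\ge2).$$
For $j\ge2$, the abstention probability is at most $6/\beta_j$ by (3). By Theorem 3, the largest error in $V_{1,n}$ has expectation $O(\ln(\tau)/\tau)=O(\beta_1^{-3/4})$. By Lemma 1(b), $E_1$ thus abstains with probability $O(\beta_1^{-1/2})$. For every $j$, the abstention probability is therefore $O(N^2/\beta_j)=O(N^{-2}4^{-j})$.

Apply (7) to the $j$-th term of (4) with $u=2^jN_{i+1}$, for which $R(u)\le2^jN$. Apply it to the last term with $u=N_{i+1}$. If $N_{i+1}=\infty$, let $u\to\infty$ instead. We obtain
$$\xi_n\le e_{1,n}+\sum_{j=2}^rO(2^{-j}/N)\,e_{j,n}+O(N^3/\tau^2)+2/N_{i+1}.$$
Over $dN^4\le n<dN_{i+1}$, each of the four terms sums to $O(d)$. So the late values of all phases contribute $O(dk)$.

*Early values.* Put $K=K(\tau)\ge2$. The cascade has one expert for each view $b$. It uses $V_{b,n}$, the first $n$ entries of $U_b$, and $\eta=K^{-1/8}$. Let $\ell$ be the sum of the quantities $\ell_n$ of Lemma 2 for the two views. By Markov's inequality, the probability that some expert errs is at most $8\ell/\ln K$. For the last term of (4), we distinguish two cases.

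Case 1: $\ell>K^{1/8}/\tau$. The default is wrong with probability at most $1/\tau<\ell K^{-1/8}\le8\ell/\ln K$.

Case 2: $\ell\le K^{1/8}/\tau$. By Lemma 1(a) and $1-z\le-\ln z$, the wrong label has expected support at most $2/\tau+\ell\le3K^{1/8}/\tau$ in each view. So each expert abstains with probability at most $3K^{1/4}/\tau$. Take $u=\tau K^{1/4}$ in (7), and note that $R(u)\le u/K$. Both experts abstain with probability at most $10K^{-1/4}/\tau$.

In both cases,
$$\xi_n=O\Big(\frac{\ell+1/\tau}{\ln K(\tau)}\Big).\tag{8}$$

*Summing the early values.* Put $\lambda_i=\ln N_i$, $\Delta_i=\lambda_{i+1}-\lambda_i$ and $\Delta_{-1}=\ln2$. By (1), $\ln K(N_i)=\Delta_{i-1}$ for finite $N_i$, so the $\Delta_i$ are nondecreasing.

Define $w(\tau)=1/\ln K(\tau)$ for early $\tau$, and $w(\tau)=1/\Delta_i$ for late $\tau$ in phase $i$, with $1/\infty=0$. This function is nonincreasing. By (8) and Lemma 2, the early values contribute at most
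$$O(d)\cdot\Big(1+\int_2^{N_k}w(\tau)\frac{\mathrm d\tau}\tau\Big).$$

The late part of a phase adds at most $1$ to the integral. In the early part of phase $i$, substitute $s=\ln(\tau/N_i)$, which ranges from $0$ to $\min\{\Delta_i,3\lambda_i\}$. Since $K(\tau)\ge K(N_i)$ and $R(\tau)\le N_i$, we have $\ln K(\tau)\ge\max\{\Delta_{i-1},s\}$. This part therefore adds at most
$$1+\ln\frac{\min\{\Delta_i,3\lambda_i\}}{\Delta_{i-1}}.$$

Put $\theta_i=\lambda_i/\Delta_{i-1}\ge1$, with $\theta_{i+1}=1$ if $\Delta_i=\infty$. Then $\theta_{i+1}=1+\lambda_i/\Delta_i$, and hence $\min\{\Delta_i,\lambda_i\}\le2\lambda_i/\theta_{i+1}$. The last display is thus at most $1+\ln(6\theta_i/\theta_{i+1})$. These terms telescope, and $\theta_0=1$. So the integral is at most $(2+\ln6)k$. □

#### 4.4.2. A matching lower bound

**Theorem 8.** *For every $d\ge1$, there are classes $\mathcal C_1,\mathcal C_2$ of VC-dimension $d$ with the following property. For every profile $R$, every $T>2d$ and every learner, some $R$-bounded scenario with $p_{min}=1/2$ gives $M_T=\Omega(d\cdot R^*(T/d))$.*

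PROOF. Take $d$ disjoint trees. In each, the nodes of level $j\ge1$ are the sequences in $[0,1]^j$. The domain of either view consists of these nodes and two extra points $\top,\bot$. A concept of $\mathcal C_1$ consists of $\top$ and one infinite path from the root in each tree. Two nodes of the same tree cannot be shattered, while one node from each tree can, so the VC-dimension is $d$. Let $\mathcal C_2$ consist of the complements of these concepts.

*The scenarios.* Choose the paths of both targets with independent uniform coordinates. In a given view and tree, the *secret* of level $j$ is the node of that level on the target path. A *decoy* of level $j$ is obtained from the secret by resampling its last coordinate. Almost surely it is off the path.

Let $k=R^*(T/d)$, and suppose first that $k\ge3$. By (1), $N_{k-1}<T/d$. To generate an example, choose a fair label, a uniform tree for each view, and a type, all independently. View 1 is the *on-path* view if the label is $1$, and view 2 is the on-path view otherwise. For $1\le j\le k-2$, the types are:

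| type | probability | on-path view | other view |
|---|---|---|---|
| secret $j$ | $\mu_j=1/(2N_{j+1})$ | secret of level $j$ | decoy of level $j$ |
| decoy $j$ | $1/N_j$ | $\top$ | decoy of level $j$ |
| plain | the remainder | $\top$ | $\bot$ |

By (1), $\sum_j1/N_j\le1/2$ and $\mu:=\sum_j\mu_j\le1/N_2\le1/8$. Both targets assign the chosen label almost surely.

*The scenarios are $R$-bounded.* Fix the targets, and condition on the label throughout this step. Let $A$ be an event in the on-path view and $B$ an event in the other view. Either $\mathbb P(A)\le\mu$ or $\mathbb P(A)\ge1-\mu$, so $\mathbb P(A\times B)\le\mathbb P(A)\mathbb P(B)+\mu$. This proves (2) for $u\le N_2$.

Let $u>N_2$, so that $R(u)\ge2$. If $\top\in A$, then $\mathbb P(A\times B)\le\mathbb P(B)\le2\mathbb P(A)\mathbb P(B)$. Suppose that $\top\notin A$. Let $a_j$ and $a_j'$ be the probabilities of $A$ and $B$ given the type "secret $j$". The views are independent given the type, so
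$$\mathbb P(A)=\sum_j\mu_ja_j,\qquad\mathbb P(A\times B)=\sum_j\mu_ja_ja_j',\qquad\mathbb P(B)\ge\mathbb P(A^c\times B)\ge\sum_j\frac{a_j'}{N_j}.\tag{9}$$
The levels with $N_{j+1}>u$ contribute at most $1/u$ to the middle sum. For every other level, $R(u)\ge N_j$ and hence $a_j'\le R(u)\mathbb P(B)$. This proves (2).

*Counting mistakes.* Consider a round of type "secret $j$". An earlier round *blocks* it if that round used the same tree in at least one view and had type "secret $j'$" with $j'\ge j$ or type "decoy $j'$" with $j'>j$. A given earlier round does so with probability at most $(2/d)(3/N_{j+1})$.

If no round blocks, the past is independent of the $j$-th coordinates of the two relevant paths. Whatever the label is, each view then shows the first $j-1$ coordinates of its path, followed by a fresh uniform coordinate. So the learner is wrong with probability $1/2$.

In each of the first $\lceil dN_{j+1}/12\rceil\le T$ rounds, the probability of being blocked is at most $1/2$. The rounds of type "secret $j$" therefore cause at least
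$$\frac{dN_{j+1}}{12}\cdot\mu_j\cdot\frac14=\frac d{96}$$
expected mistakes. The types are disjoint, so $M_T\ge(k-2)d/96$ for some choice of targets.

If $k\in\{1,2\}$, give every example the type "secret 1". The scenario is then conditionally independent, and a given earlier round blocks with probability at most $2/d$. The first $\lceil d/4\rceil$ rounds cause at least $d/16$ expected mistakes. □

The same construction settles the value of expansion for mistake bounds. Following [2], a class-conditional distribution is *$\alpha$-expanding* if all events $A,B$ satisfy
$$\mathbb P(A\times B^c)+\mathbb P(A^c\times B)\ge\alpha\min\{\mathbb P(A\times B),\mathbb P(A^c\times B^c)\}.$$

**Corollary 2.** *For the classes of Theorem 8 and every $T>2d$, every learner has $M_T=\Omega(d\log(T/d))$ in some scenario with balanced labels whose two class-conditional distributions are $1$-expanding.*

PROOF. Take $R(u)=u/2$ in the preceding proof. Suppose that $k\ge3$. If $\top\notin A$, then (9) and $\mu_j\le1/N_j$ give $\mathbb P(A\times B)\le\mathbb P(A^c\times B)$. If $\top\in A$, apply this to $A^c$ and $B^c$. For $k\le2$ the distributions are products, and these are $1$-expanding by the inequality of arithmetic and geometric means. □

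The one-inclusion rule attains this order from one view. So, in the worst case, even constant expansion saves a supervised learner no more than a constant factor.

## 5. Final Remarks and Open Questions

**Unbalanced labels.** Theorem 4 does not depend on $p_{min}$, whereas Theorems 6 and 7 lose logarithmic factors in $1/p_{min}$. By Theorem 8, both are optimal for balanced labels. We do not know whether these factors can be removed.

**Unknown dependence.** The learner of Theorem 7 uses $R$ to decide when to restart its cascade. Can one learner attain the same bound for all profiles at once?

**Running time.** Our experts count label patterns, and there can be exponentially many of these in $d$. Does Theorem 4 hold for halfspaces with a learner whose running time per round is polynomial in the dimension and in the size of the data seen so far?

**Imperfect views.** We have assumed that each view determines the label. If the views are merely informative, mistakes never cease, and one should count the excess over a suitable benchmark. It is open under which conditions a second view makes this excess bounded.
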